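\documentclass[reqno]{amsart}
\usepackage{amssymb}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\supp}{supp}
\allowdisplaybreaks

\begin{document}
\title[Reachable states of the viscous k-FORQ/MCH equation]
{On the reachable states of the k-FORQ/MCH equation with viscosity: the threshold $\frac12\log 3$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{93B03, 93B05, 49J20, 35Q35}
\keywords{k-FORQ/MCH equation, reachable set, approximate controllability, optimal control, peakon.}

\begin{abstract}
We study the viscous k-FORQ/MCH equation on $(0,L)$, with Dirichlet conditions on the velocity and the momentum and with an $L^2$ control acting on $(a,b)$. The positive viscosity, the constant $k$ and the initial momentum in $L^2$ are arbitrary. Let $x_*=\max\{b,L-\frac12\log3\}$. We prove that the momentum is approximately controllable on $(0,x_1)$ in any time if $x_1<x_*$, whereas on $(x_*,L)$ it is bounded as a distribution, independently of the control and the time. We also determine all $L^2$ states that can be approached in vanishing time, with convergence understood away from finitely many points. They equal a translate of the initial datum in a layer at $x=L$, whose width is an explicit function of the translation, and they are arbitrary elsewhere. If $L-b\le\frac12\log3$, the same description holds for convergence in $L^2(0,L)$. Finally, the system is globally exactly controllable to trajectories in every time if and only if $b=L$.
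\end{abstract}

\maketitle

\section{Introduction}

The subject of this paper is the cubic equation
\begin{equation}\label{1-1}
y_t+\big((u^2-u_x^2)y\big)_x+ku_x=0,\qquad y=u-u_{xx},\qquad k\in\mathbb R,
\end{equation}
known as the k-FORQ/MCH equation. It goes back to Fokas \cite{Fo}, Fuchssteiner \cite{Fu}, Olver and Rosenau \cite{OR} and Qiao \cite{Q}. Like the Camassa--Holm equation, it is integrable, and for $k=0$ it has peaked solitary waves. Gui, Liu, Olver and Qu \cite{GLOQ} studied its peakons and wave breaking. For $k=0$, Gao and Liu \cite{GL} constructed global weak solutions with a bound on the total mass of $|y|$. Gao, Li and Liu \cite{GLL} gave the jump conditions at a peak.

Optimal control of peakon equations has mostly been studied after a viscous term is added, as in \cite{TSD}. Wang and Zhang \cite{WZ} introduced this problem for \eqref{1-1}. They minimize the distance from an observation of $y$ to a target, plus a quadratic cost of the control $\omega$, subject to
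\begin{equation}\label{1-2}
y_t-\epsilon y_{xx}+\big((u^2-u_x^2)y\big)_x+ku_x=B\omega ,
\end{equation}
where $B\omega$ is supported in a subdomain. They treat the existence of optimal controls and first-order conditions, and they give second-order conditions under a smallness assumption involving the tracking error. This leaves open the basic question of which targets can be approached at all.

Such questions have been studied for related equations. For the inviscid Camassa--Holm equation on the circle, Glass \cite{G} proved exact controllability by a localized force, and Chowdhury, Dutta and Mondal \cite{CDM} proved approximate controllability by three Fourier modes. Ara\'ujo, Fern\'andez-Cara and Souza \cite{AFS} steer the viscous Burgers-$\alpha$ system to constants, using both endpoints and a force on the whole interval. The viscous Burgers equation with boundary or localized controls is not approximately controllable \cite{D,FI,S}; see \cite{PBB} for the Burgers--Huxley equation. Small-time global results for it were obtained with an additional force on the whole interval \cite{Ch,M}. Attainable sets of inviscid convex conservation laws are described in \cite{AM}. We know of no earlier description of the reachable states of \eqref{1-2}.

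We consider \eqref{1-2} on $(0,L)$, with $u=y=0$ at the endpoints and the control supported in $(a,b)$. No smallness is assumed. Put $\ell=L-b$ and $d=\frac12\log3$, so that $\cosh^2d=\frac43$, and let $R$ solve
\begin{equation}\label{1-3}
R'(\sigma)=-\Big(\frac34\cosh^2R(\sigma)-1\Big)_+,\qquad R(0)=\ell .
\end{equation}
If $\ell\le d$, then $R\equiv\ell$. If $\ell>d$, then
\[
\tanh R(\sigma)=\frac12\cdot\frac{2\tanh\ell+\tanh(\sigma/2)}{1+2\tanh\ell\,\tanh(\sigma/2)},
\]
and $R$ decreases to $R(\infty)=d$. Let $x_*=L-R(\infty)=\max\{b,L-d\}$. We prove the following results.

\begin{enumerate}
\item A state $y_1\in L^2$ can be approached from $y_0\in L^2$ in vanishing time, away from finitely many points, if and only if there is $\sigma\in[0,\infty]$ with
\[
y_1(x)=y_0(x+\sigma)\quad\text{for a.e. }x\in(L-R(\sigma),L).
\]
Here $y_0$ is extended by zero. One exceptional point is enough, and none is needed if $\ell\le d$ (Theorem \ref{main}).
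\item In any given time, $y$ is approximately controllable in $L^2(0,x_1)$ for every $x_1<x_*$. On $(x_*,L)$ it is bounded as a distribution, uniformly over all controls and all times (Theorem \ref{zone}). Consequently $x_*$ is the threshold for the tracking problem with terminal observation (Corollary \ref{cost}).
\item Global exact controllability to trajectories holds in every time if and only if $b=L$ (Theorem \ref{exact}). The left endpoint needs no control.
\end{enumerate}
The number $\frac12\log3$ does not depend on $\epsilon$, $k$ or the data. Two questions remain undecided when $\ell>d$. We do not determine all the states for which the exceptional point can be removed, and we do not treat the borderline interval $(0,x_*)$ in (2).

The origin of \eqref{1-3} can be seen formally. Let $A=-u_x(t,L)$, neglect $\epsilon$ and $k$, and suppose that near the right endpoint $y$ is a Dirac mass $M$ at distance $\xi$ from $L$. The Rankine--Hugoniot condition gives
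\[
\frac{d\xi}{dt}=A^2-AM\cosh\xi+\frac{M^2}3\ \ge\ A^2\Big(1-\frac34\cosh^2\xi\Big).
\]
So a peak can move towards $L$ only while $\xi>d$. Meanwhile the region between the peak and $L$ is translated to the left by $\sigma=\int A^2dt$. In the case of equality, the region behind the peak moves with the peak, and a large peak can therefore tow any prescribed profile. We justify this construction for the viscous equation and prove that no control does better. The main difficulty is that the equation is nonlocal: the control enters the uncontrolled region through $A(t)$, on which there is no bound.

Several of our tools have precedents. Weights that are powers of a distance are used for the Burgers equation in \cite{FI}. The fast time scale comes from Coron's return method \cite{Co}, as in \cite{Ch,M}. Viscous shocks are used for control in \cite{GG,Le}. The local step in (3) follows the Carleman method of \cite{FI}.

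Section 2 fixes the setting, and Section 3 collects facts about weak solutions. Section 4 proves estimates independent of the control. The necessary condition for reachability is derived in Section 5, and its sufficiency in Section 6. Section 7 treats controllability and the optimal control problem.

\section{Preliminaries}

\subsection{Notations}
We write $\|\cdot\|$ and $\|\cdot\|_1$ for the $L^2$ and $L^1$ norms on the space interval under consideration, and we set
\[
W(0,T)=L^2(0,T;H_0^1)\cap H^1(0,T;H^{-1})\subset C([0,T];L^2).
\]
A solution in $W(0,T)$ is called \emph{strong} on $(t_0,T)$ if it belongs to $L^2(t_0,T;H^2)\cap H^1(t_0,T;L^2)$. Initial data are extended by zero, and $y_0(\cdot+\infty)$ means $0$. Positive constants $c$ and $K$ may change from line to line.

We use Kato's inequality with its boundary term. Let $z\in H^2(0,\rho)$ with $z(0)=0$, and let $0\le\psi\in C^2[0,\rho]$. If $z(\rho)=0$ or $\psi(\rho)=\psi'(\rho)=0$, then
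\begin{equation}\label{kato}
\int_0^\rho\psi\,\sgn(z)\,z''\le\int_0^\rho\psi''|z|-\psi(0)|z'(0)|.
\end{equation}
Indeed, for $f(z)=(z^2+\eta^2)^{1/2}-\eta$ we have $\int\psi f'(z)z''=\int\psi''f(z)-\int\psi f''(z)z'^2$. If $z'(0)\ne0$, use $z$ as the variable near $0$. This shows that the lower limit of the last integral as $\eta\to0$ is at least $\psi(0)|z'(0)|$.

\subsection{Formulation of the control problem}
Let $\Omega=(0,L)$, $0\le a<b\le L$, $\epsilon>0$ and $k\in\mathbb R$. A control is a function $\omega\in L^2(Q_0)$, where $Q_0=(0,T)\times(a,b)$, and $B\omega$ is its extension by zero. For $y_0\in L^2(\Omega)$ the state solves
\begin{equation}\label{sys}
\begin{cases}
y_t-\epsilon y_{xx}+\big((u^2-u_x^2)y\big)_x+ku_x=B\omega,\qquad y=u-u_{xx},\\
u=y=0\quad\text{for }x\in\partial\Omega,\\
y(0)=y_0 .
\end{cases}
\end{equation}
In \cite{WZ}, conditions on derivatives of $y$ at $\partial\Omega$ are also listed. They would overdetermine a second-order equation, and we do not impose them. For an interval $(x_0,x_1)\subset\Omega$, a target $z_d\in L^2(x_0,x_1)$ and $\delta>0$, the cost of \cite{WZ} with terminal observation is
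\begin{equation}\label{J}
J_\delta(\omega)=\frac12\|y(T)-z_d\|^2_{L^2(x_0,x_1)}+\frac\delta2\|\omega\|^2_{L^2(Q_0)}.
\end{equation}

\subsection{The equation near an endpoint}
Let $r$ be the distance to an endpoint, and put $\varsigma=1$ if $r=L-x$ and $\varsigma=-1$ if $r=x$. With $A(t)=u_r|_{r=0}$, the equation between that endpoint and the control region is
\begin{equation}\label{end}
\begin{gathered}
y_t-\epsilon y_{rr}+\varsigma(Vy-ku)_r=0,\qquad V=u_r^2-u^2,\\
u=A(t)\sinh r-\int_0^r\sinh(r-r')\,y(t,r')\,dr'.
\end{gathered}
\end{equation}
The addition formulas give
\begin{equation}\label{V}
V=\Big(A-\int_0^ry\cosh r'\,dr'\Big)^2-\Big(\int_0^ry\sinh r'\,dr'\Big)^2,\qquad V_r=-2u_ry .
\end{equation}
By the \emph{endpoint problem} we mean \eqref{end} on an interval $(0,\Lambda)$ with $\Lambda\ge L$, where $A\in H^1(0,T)$ is prescribed and $y=0$ at $r=0$ and $r=\Lambda$.

\section{Existence and uniqueness of weak solutions}

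\begin{lemma}\label{wp}
For every $T>0$ and every initial datum in $L^2$, both \eqref{sys} and the endpoint problem have a unique solution in $W(0,T)$. It depends continuously in $C([0,T];L^2)$ on the initial datum, and on $A$ for the endpoint problem. It is strong on $(t_0,T)$ for all $t_0>0$, and on $(0,T)$ if the datum is in $H_0^1$.

If $q\in L^2(\Omega)$ vanishes outside $(a,b)$, the solution of \eqref{sys} with $\omega=q/\tau$ satisfies $y(\tau)\to y_0+q$ in $L^2$ as $\tau\to0$.
\end{lemma}

\begin{proof}
Both problems have the form $y_t-\epsilon y_{xx}\pm\mathcal N_x=f$, where $\mathcal N=(u^2-u_x^2)y+ku$ and $y\mapsto u$ is a continuous affine map from $L^1$ to $W^{1,\infty}$. Hence $\mathcal N$ is Lipschitz with values in $L^2$ on bounded sets of pairs $(y,A)\in L^2\times\mathbb R$. The Dirichlet heat semigroup satisfies $\|e^{t\Delta}\partial_xg\|\le Kt^{-1/2}\|g\|$. The contraction principle gives a unique local solution in $C([0,T'];L^2)$ with continuous dependence, and this solution lies in $W(0,T')$. Since $\|y\|_{L^4}^4\le K\|y\|^3\|y_x\|$, the function
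\[
\mathcal N_x=(u^2-u_x^2)y_x+2u_xy^2+ku_x
\]
is square integrable in $(t,x)$. This gives the stated regularity.

Multiplying by $\sgn y$ and using \eqref{kato}, we get
\[
\frac d{dt}\|y\|_1\le|k|\|u_x\|_1+\|f\|_1\le K(1+\|y\|_1)+\|f\|_1 .
\]
Thus $u$ and $u_x$ stay bounded, and $\|\mathcal N\|\le K(1+\|y\|)$. Multiplying by $y$ now gives $\frac d{dt}\|y\|^2\le K(1+\|y\|^2)+2\|f\|\|y\|$, so the solution is global.

These bounds depend on $f$ only through its norm in $L^1(0,T;L^2)$. For $f=q/\tau$ on $(0,\tau)$ they are therefore uniform in $\tau\le1$, and Duhamel's formula gives
\[
y(\tau)=e^{\epsilon\tau\Delta}y_0+\frac1\tau\int_0^\tau e^{\epsilon t\Delta}q\,dt+O(\sqrt\tau)\longrightarrow y_0+q .\qedhere
\]
\end{proof}

The next lemma shows that the two uncontrolled intervals can be treated separately, each with its own function $A$.

\begin{lemma}\label{glue}
Let $y^\pm$ be strong solutions on $(0,T)$ of endpoint problems with $\varsigma=\pm1$, written as functions of $x$. Let $y_0,z\in L^2(\Omega)$ satisfy
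\[
(y_0,z)=(y^-(0),y^-(T))\ \text{ on }(0,a),\qquad (y_0,z)=(y^+(0),y^+(T))\ \text{ on }(b,L).
\]
Then for each $\eta>0$ there are $T'<T+\eta$ and a control for which the solution of \eqref{sys} satisfies $\|y(T')-z\|<\eta$.
\end{lemma}

\begin{proof}
Take a smooth $\chi$ equal to $1$ near $[0,a]$ and to $0$ near $[b,L]$. Put $\hat u=\chi u^-+(1-\chi)u^+$ and $\hat y=\hat u-\hat u_{xx}$. By \eqref{end}, $u^\pm\in L^2(0,T;H^4)\cap H^1(0,T;H^2)$. Hence $\hat y$ satisfies the equation and the boundary conditions in \eqref{sys} for some $\hat\omega\in L^2(Q_0)$.

Both $\hat y(0)-y_0$ and $z-\hat y(T)$ vanish outside $(a,b)$. By Lemma \ref{wp}, a short control appended to $\hat\omega$ takes $\hat y(0)$ to within $\eta/2$ of $z$. The resulting control takes a whole neighborhood of $\hat y(0)$ to within $\eta$ of $z$. Another short control takes $y_0$ into that neighborhood.
\end{proof}

\section{Estimates independent of the control}

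In this section and the next, $b<L$ and $y$ solves \eqref{sys} with an arbitrary control. All functions are written in the variable $r=L-x\in(0,\ell)$. Thus \eqref{end} holds with $\varsigma=1$ and with the continuous function $A(t)=-u_x(t,L)$. Set
\[
m=\int_0^ry\,dr',\qquad I=\int_0^r|m|\,dr',\qquad j(t)=\epsilon y_r|_{r=0},\qquad\sigma(t)=\int_0^tA^2dt'.
\]
Integrating \eqref{end}, we obtain
\begin{equation}\label{m}
m_t+Vm_r=\epsilon m_{rr}+ku-j,\qquad m=m_r=0\ \text{ at }r=0 .
\end{equation}
Let $\alpha=A+\int_0^ru\,dr'$ and $\beta=\alpha^2-u^2$. Then
\begin{equation}\label{ab}
u_r=\alpha-m,\qquad \alpha_r=u,\qquad \beta_r=2um,\qquad V=m^2-2\alpha m+\beta .
\end{equation}
Solving the first two equations for $(\alpha,u)$, we find, with $K=K(\ell)$,
\begin{equation}\label{ab2}
|\alpha-A\cosh r|+|u-A\sinh r|\le KI,\qquad|\beta-A^2|\le K(|A|+I)I .
\end{equation}
By Lemma \ref{wp}, the functionals below are continuous on $[0,T]$ and locally absolutely continuous on $(0,T]$. Differential inequalities hold for a.e. $t$.

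\begin{lemma}\label{entropy}
Let $1<p\le2$, $\eta>0$ and $\kappa_p=p(p+2)/(p+1)^2$. There are constants $\eta_0\in(0,\frac14]$, $c$ and $K$, depending only on $p,\eta,\epsilon,k,\ell$, with the following property. Let $\rho\in C^1([0,T];(0,\ell])$ satisfy
\[
\rho'=-\gamma(t)A^2,\qquad\gamma(t)\ge\max\{0,\ \kappa_p\cosh^2\rho(t)-1+\eta\}.
\]
Let $\rho_0=\rho(0)$, let $N\ge4$ satisfy $\rho_0/N\le\eta_0$, and put $\phi=\rho_0^{-N}(\rho(t)-r)_+^N$. Then
\begin{multline}\label{ent}
\frac1p\frac d{dt}\int\phi|m|^p+c\int|\phi_r|(A^2+m^2)|m|^p\\
\le K\Big(\frac N{\rho_0}\Big)^{1+p/2}+K|A|+|j|\int\phi|m|^{p-1}.
\end{multline}
If $p=2$, the term $\epsilon\int\phi y^2$ may be added to the left side.
\end{lemma}

\begin{proof}
We have $\phi\le(\rho_0/N)|\phi_r|$ and $\int|\phi_r|\le1$. For $q=p+2$, the identity $\int|\phi_r|I^q=q\int\phi I^{q-1}|m|$ and H\"older's inequality give
\begin{equation}\label{hardy}
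\int|\phi_r|I^{p+2}\le\Big(\frac{4\rho_0}N\Big)^{p+2}\int|\phi_r||m|^{p+2}.
\end{equation}
By \eqref{ab},
\[
V|m|^{p-2}mm_r=\partial_r\Big[|m|^p\Big(\frac{m^2}{p+2}-\frac{2\alpha m}{p+1}+\frac\beta p\Big)\Big]-\frac{2um|m|^p}{p(p+1)} .
\]
Multiply \eqref{m} by $\phi|m|^{p-2}m$. Since $\phi_t=-\gamma A^2|\phi_r|$ and $|\cdot|^p$ is convex,
\begin{equation}\label{ent0}
\frac1p\frac d{dt}\int\phi|m|^p+\mathcal F\le\frac\epsilon p\int\phi_{rr}|m|^p+\int\phi\,(|ku|+|j|)\,|m|^{p-1},
\end{equation}
where
\[
\mathcal F=\int|\phi_r||m|^p\Big(\frac{m^2}{p+2}-\frac{2\alpha m}{p+1}+\frac{\beta+\gamma A^2}p\Big)-\frac2{p(p+1)}\int\phi\,um|m|^p .
\]
For $p=2$ the dissipation dropped from the left side of \eqref{ent0} is $\epsilon\int\phi y^2$.

If we replace $\alpha$ by $A\cosh r$ and $\beta$ by $A^2$, the parenthesis in $\mathcal F$ becomes
\[
\frac1{p+2}\Big(m-\frac{p+2}{p+1}A\cosh r\Big)^2+\frac{A^2}p\big(1+\gamma-\kappa_p\cosh^2r\big).
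\]
For $r\le\rho$ this is at least $4c(A^2+m^2)$, with $c=c(p,\eta,\ell)$. By \eqref{ab2} and Young's inequality,
\[
\mathcal F\ge\int|\phi_r||m|^p\big[(3c-K\eta_0)(A^2+m^2)-KI^2\big].
\]
By \eqref{hardy}, $\int|\phi_r||m|^pI^2\le16\eta_0^2\int|\phi_r||m|^{p+2}$. Hence $\mathcal F\ge2c\int|\phi_r|(A^2+m^2)|m|^p$ if $\eta_0$ is small.

On the right side of \eqref{ent0}, Young's inequality gives
\begin{align*}
\frac\epsilon p\phi_{rr}|m|^p&\le\frac c4|\phi_r||m|^{p+2}+K\phi_{rr}^{1+p/2}|\phi_r|^{-p/2},\\
\phi|ku||m|^{p-1}&\le|\phi_r|\Big[\frac c4\big(A^2|m|^p+|m|^{p+2}+I^{p+2}\big)+K(1+|A|^{2-p})\Big].
\end{align*}
Finally, $\int_0^\rho\phi_{rr}^{1+p/2}|\phi_r|^{-p/2}\le2(N/\rho_0)^{1+p/2}$ for $N\ge4$. Using \eqref{hardy} once more, we obtain \eqref{ent}.
\end{proof}

The flux $j$ through the endpoint is not controlled by \eqref{ent}. We estimate it by coupling \eqref{ent} with an $L^1$ estimate for $y$ on a short interval.

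\begin{lemma}\label{flux}
There is $\rho_1\in(0,\ell]$, depending only on $\epsilon,k,\ell$ and $\|y_0\|_1$, such that for each $\rho\in(0,\rho_1]$ there is a function $F\ge0$ with $F(0)\le3\int_0^\rho|y_0|\,dr$ and
\begin{equation}\label{F}
F'+c_\rho(1+A^2)F+|j|\le K_\rho(1+|A|).
\end{equation}
The constants $c_\rho$ and $K_\rho$ depend only on $\rho,\epsilon,k,\ell$.
\end{lemma}

\begin{proof}
In this proof $c$ and $K$ do not depend on $\rho$. Let $\rho\le\frac14$ be small, and put $\lambda=\rho^{-1/2}$, $\phi=(1-r/\rho)_+^4$ and $\psi=(1-r/\rho)_+^5$. Define
\begin{gather*}
E=\lambda^2\int\phi m^2,\qquad\mathcal E=(\lambda^2+E)^{1/2},\qquad M=\int\psi|y|,\\
F=\mathcal E-\lambda+2M,\qquad D=\lambda^4+\int\phi y^2+\int|\phi_r|m^4 .
\end{gather*}
Then $0\le F\le\sqrt E+2M\le3\int_0^\rho|y|$. From $|\phi_r|\ge\lambda^2\phi$, $\int|\phi_r|=1$ and the Cauchy--Schwarz inequality, we get
\begin{equation}\label{ED}
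E\le\int|\phi_r|m^2,\qquad\mathcal E^4\le2D,\qquad\lambda^2\int\phi|m|\le\mathcal E,\qquad M\le\lambda^{-1}D^{1/2}.
\end{equation}

\emph{Step 1.} Since $\frac89\cosh^2\frac14<\frac{19}{20}$, Lemma \ref{entropy} applies for small $\rho$ with $p=2$, $\eta=\frac1{20}$, $\gamma=0$ and $N=4$. Multiplying \eqref{ent} by $\lambda^2/\mathcal E\le\lambda$, we find
\begin{equation}\label{E}
\mathcal E'+\frac{c\lambda^2}{\mathcal E}(D+A^2E)\le K(\lambda^5+\lambda|A|)+|j| .
\end{equation}

\emph{Step 2.} Multiply \eqref{end} by $\psi\sgn y$. By \eqref{kato},
\[
M'+|j|\le-5\lambda^2\int\phi V|y|+\epsilon\int\psi''|y|+|k|\int\psi|u_r| .
\]
By \eqref{ab} and \eqref{ab2}, $A\cosh r=u_r+m+O(I)$ and $u=(u_r+m)\tanh r+O(I)$. Therefore, on $(0,\rho)$,
\[
V\ge\tfrac12u_r^2-K(\rho^2m^2+I^2)\ge c\rho^2A^2-K(\rho^2m^2+I^2).
\]
Using $\phi\le\rho|\phi_r|$ and \eqref{hardy}, we have
\[
\lambda^2\int\phi(\rho^2m^2+I^2)|y|\le K\lambda^2\rho^{5/2}\Big(\int|\phi_r|m^4\Big)^{1/2}\Big(\int\phi y^2\Big)^{1/2}\le K\lambda^{-3}D .
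\]
Also $\psi''\le20\lambda^4\phi^{1/2}$, so $\int\psi''|y|\le20\lambda^3D^{1/2}$. Since $|u_r|\le K(|A|+\int_0^r|y|)$ and $\psi$ is nonincreasing, $\int\psi|u_r|\le K(|A|+M)$. Thus
\begin{equation}\label{M}
M'+|j|+c\lambda^{-2}A^2M\le K(\lambda^{-3}D+\lambda^3D^{1/2}+|A|).
\end{equation}

\emph{Step 3.} Add twice \eqref{M} to \eqref{E}, and use $E/\mathcal E\ge\mathcal E-\lambda$. This gives
\[
F'+|j|+\frac{c\lambda^2D}{\mathcal E}+c\lambda^{-2}A^2F\le K(\lambda^{-3}D+\lambda^3D^{1/2}+\lambda^5+\lambda|A|).
\]
Consider a time at which $F\le\lambda^2$. Then $\mathcal E\le2\lambda^2$, so $\lambda^2D/\mathcal E\ge D/2$, and $K\lambda^{-3}D$ is absorbed if $\lambda$ is large. By \eqref{ED}, we also have $\lambda^2D/\mathcal E\ge c\lambda^2D^{3/4}$. Since $\lambda^3D^{1/2}=(\lambda^2D^{3/4})^{2/3}(\lambda^5)^{1/3}$, this term is absorbed at the cost of $K\lambda^5$. Moreover, \eqref{ED} and $D\ge\lambda^4$ give $\lambda^4F\le K\lambda^3D^{1/2}\le K\lambda^2D^{3/4}$. Hence
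\begin{equation}\label{trap}
F'+|j|+c(\lambda^4+\lambda^{-2}A^2)F\le K(\lambda^5+\lambda|A|)\qquad\text{when }F\le\lambda^2 .
\end{equation}
If $\lambda^2/2\le F\le\lambda^2$, then $F'\le-\frac c2(\lambda^6+A^2)+K(\lambda^5+\lambda|A|)$. For large $\lambda$ this is negative, whatever the value of $A$. Taking also $\lambda^2>6\|y_0\|_1$, we have $F(0)<\lambda^2/2$. So $F\le\lambda^2/2$ at all times, and \eqref{trap} gives \eqref{F}.
\end{proof}

\begin{theorem}\label{bound}
Let $\bar\sigma\in[0,\infty]$ and $0<\bar\rho<R(\bar\sigma)$. There are $p>1$, $c$ and $K$, depending only on $\bar\sigma,\bar\rho,\epsilon,k,\ell$ and $\|y_0\|_1$, such that for every $T>0$ and every control with $\sigma(T)\le\bar\sigma$,
\begin{align}
\int_0^{\bar\rho}|m(t)|^p\,dr&\le K\big(e^{-c\sigma(t)}+\min\{1,\sqrt t\}\big),\qquad0\le t\le T,\label{b1}\\
\int_0^T\!\!\int_0^{\bar\rho}|m|^{p+2}\,dr\,dt&\le K\Big(1+T+\int_0^T|A|\,dt\Big).\label{b2}
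\end{align}
\end{theorem}

\begin{proof}
For $0<\eta<\frac18$, let $R_\eta$ solve $R_\eta'=-(\frac34\cosh^2R_\eta-1+2\eta)_+$ with $R_\eta(0)=\ell$. Then $R_\eta(\bar\sigma)\to R(\bar\sigma)$ as $\eta\to0$. For finite $\bar\sigma$ this is continuous dependence on a parameter. For $\bar\sigma=\infty$ it holds because $R_\eta(\infty)=\min\{\ell,d_\eta\}$, where $d_\eta>0$ and $\cosh^2d_\eta=\frac43(1-2\eta)$.

Fix $\eta$ with $R_\eta(\bar\sigma)>\bar\rho$. Since $\kappa_p\to\frac34$ as $p\to1$, we can fix $p\in(1,2]$ with $(\kappa_p-\frac34)\cosh^2\ell\le\eta$. Lemma \ref{entropy} then applies to $\rho(t)=R_\eta(\sigma(t))$ with a fixed large $N$, and its weight satisfies $\phi\ge c$ on $(0,\bar\rho)$.

Put $X=\int\phi|m|^p$, $P=\int|\phi_r||m|^{p+2}$ and $G=(1+X)^{1/p}-1$. We have
\[
X\le\int|\phi_r||m|^p\le1+P,\qquad\int\phi|m|^{p-1}\le KX^{1-1/p},\qquad G\le X(1+X)^{1/p-1}.
\]
Multiplying \eqref{ent} by $(1+X)^{1/p-1}$, we obtain
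\[
G'+c(1+A^2)G+c(1+X)^{1/p-1}P\le K(1+|A|)+K_1|j| .
\]
Let $F$ be given by Lemma \ref{flux} for the radius $\rho_1$. Then $H=G+K_1F$ satisfies $H(0)\le K$ and
\begin{equation}\label{H}
H'+c(1+A^2)H+c(1+X)^{1/p-1}P\le K(1+|A|).
\end{equation}
By Gronwall's inequality,
\[
H(t)\le Ke^{-c\sigma(t)}+K\int_0^t\big(1+A(s)^2\big)^{1/2}\exp\Big(-c\int_s^t(1+A^2)\Big)ds .
\]
The last integral is at most $1/c$. By the Cauchy--Schwarz inequality it is also at most $\sqrt{t/(2c)}$. In particular $X$ is bounded, so $X\le KG\le KH$, and \eqref{b1} follows. Integrating \eqref{H} gives \eqref{b2}.
\end{proof}

\section{Necessary condition for reachability}

\begin{theorem}\label{nec}
Let $b<L$, and let $y_n$ solve \eqref{sys} on $(0,T_n)$ with the same $y_0\in L^2(\Omega)$ and arbitrary controls. Suppose that
\[
T_n\to0,\qquad\sigma_n:=\int_0^{T_n}|\partial_xu_n(t,L)|^2dt\to\sigma_*\in[0,\infty].
\]
Then $y_n(T_n,x)\to y_0(x+\sigma_*)$ in $\mathcal D'(L-R(\sigma_*),L)$.
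\end{theorem}

\begin{proof}
We work in the variable $r$ and drop the index $n$ from $m$, $A$, $j$ and $\sigma(t)$. Fix $\bar\rho<R(\sigma_*)$. If $\sigma_*=\infty$, then \eqref{b1} with $\bar\sigma=\infty$ shows that $m(T_n)\to0$ in $L^1(0,\bar\rho)$, and the claim follows because $y=m_r$.

Let $\sigma_*<\infty$, and choose a finite $\bar\sigma>\sigma_*$ with $\bar\rho<R(\bar\sigma)$. For large $n$ we have $\int_0^{T_n}|A|\le(\bar\sigma T_n)^{1/2}\to0$. By \eqref{b1}, $I\le K$ on $(0,\bar\rho)$. Let double integrals be taken over $(0,T_n)\times(0,\bar\rho)$. Since $p+2>3$, \eqref{b2} and H\"older's inequality give
\begin{equation}\label{small}
\iint|m|^3\to0,\qquad\iint|A|m^2\le\Big(\iint A^2|m|\Big)^{1/2}\Big(\iint|m|^3\Big)^{1/2}\to0 .
\end{equation}
Integrating \eqref{F}, we get $\limsup_n\int_0^{T_n}|j|\le3\int_0^\rho|y_0|\,dr$ for every small $\rho$. Hence $\int_0^{T_n}|j|\to0$.

By \eqref{ab}, equation \eqref{m} can be written as
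\[
m_t+A^2m_r+\Phi_r=\epsilon m_{rr}+um^2+ku-j,\qquad\Phi=\frac{m^3}3-\alpha m^2+(\beta-A^2)m .
\]
Let $\chi\in C_c^\infty(0,\bar\rho)$, and test this equation with $\chi(r+\sigma_n-\sigma(t))$. The test function vanishes for $r\ge\bar\rho$ and is annihilated by $\partial_t+A^2\partial_r$. There are no boundary terms, because $m=m_r=\Phi=0$ at $r=0$. By \eqref{ab2} and $I\le K$,
\begin{multline*}
\Big|\int m(T_n,r)\chi(r)\,dr-\int m(0,r)\chi(r+\sigma_n)\,dr\Big|\\
\le K\iint\big(1+|m|^3+|A|+|A|m^2\big)+K\int_0^{T_n}|j| .
\end{multline*}
The right side tends to zero by the preceding estimates. Thus $m(T_n,r)\to m(0,(r-\sigma_*)_+)$ in $\mathcal D'(0,\bar\rho)$. Differentiating in $r$ completes the proof.
\end{proof}

\section{Sufficient condition for reachability}

Fix $\tau>0$, $h\in C^1[0,\tau]$ and $g\in H_0^1(0,\Lambda)$. For large $n$ we solve the endpoint problem on $(0,\tau/n^2)$ with $A(t)=nh(n^2t)$. In terms of $s=n^2t$, $Y(s,r)=y(t,r)$, $w=u/n$ and $v=V/n^2$, it reads
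\begin{equation}\label{Y}
Y_s-\nu Y_{rr}+\varsigma(vY)_r=\frac{\varsigma k}nw_r,\qquad\nu=\frac\epsilon{n^2},\qquad0<s<\tau .
\end{equation}
The initial datum will be either $g$ or $g+n\mu_n$, where $0\le\mu_n\in C_c^\infty(\ell,\ell+1/n)$ and $\int\mu_n=1$. In this section, constants do not depend on $n$.

The $L^1$ estimate gives $\frac d{ds}\|Y\|_1\le Kn^{-1}(1+n^{-1}\|Y\|_1)$. For both initial data it follows that $\|Y\|_1\le Kn$, and hence
\begin{equation}\label{vw}
|w|+|w_r|+|v|\le K,\qquad|v_r|\le K|Y|/n .
\end{equation}
If $Y(0)=g$, the same estimate and \eqref{V} give
\begin{equation}\label{nopeak}
\|Y\|_1\le K,\qquad|v-h^2|\le K/n .
\end{equation}

For the second datum we assume $\ell>d$, and we define $h$ and $\xi$ by
\begin{equation}\label{xi}
h=\frac2{3\cosh\xi},\qquad\xi'=h^2-\frac13,\qquad\xi(0)=\ell .
\end{equation}
Then $\xi'=h^2(1-\frac34\cosh^2\xi)$. Hence $d<\xi\le\ell$ and $\xi(s)=R(\Sigma(s))$, where $\Sigma(s)=\int_0^sh^2$ increases to infinity. The next lemma shows that the large mass stays concentrated at $\xi(s)$, and that the velocity is almost constant in $r$ on each side of it.

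\begin{lemma}\label{peak}
Let $\ell>d$, $\varsigma=1$, $\Lambda\ge3L$ and $Y(0)=g+n\mu_n$, and let $h$ be given by \eqref{xi}. For each $\eta>0$ there is $K_\eta$ such that, for $0\le s\le\tau$,
\begin{gather*}
|v-h^2|\le\frac{K_\eta}n\quad\text{if }r\le\xi-\eta,\qquad|v-\xi'|\le\frac{K_\eta}n\quad\text{if }r\ge\xi+\eta,\\
\int_{|r-\xi|\ge\eta}|Y|\,dr\le K_\eta .
\end{gather*}
\end{lemma}

\begin{proof}
Let $Z$ solve the linear Dirichlet problem $Z_s+(vZ)_r=\nu Z_{rr}$ with $Z(0)=\mu_n$. Then $Z\ge0$, and $\Pi=\int_0^rZ\,dr'$ takes values in $[0,1]$. The function $Y-nZ$ solves the same linear equation with datum $g$ and source $kw_r/n$. Therefore $\|Y-nZ\|_1\le K$.

Choose $\zeta\in C_c^\infty(-d,d)$ with $\zeta(x)=1-x^2$ for $|x|\le d/2$ and $0\le\zeta\le1-d^2/4$ elsewhere. Note that $\zeta(\cdot-\xi)$ is supported in $(0,\Lambda)$. Put $\Theta=1-\int\zeta(r-\xi)Z\,dr$. Then $\Theta(0)\le n^{-2}$ for large $n$, and
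\begin{equation}\label{Th}
\Theta\ge1-\int Z\,dr+c\int(r-\xi)^2Z\,dr .
\end{equation}
Consequently
\begin{equation}\label{tail}
\Pi\le K_\eta\Theta\quad\text{if }r\le\xi-\eta,\qquad1-\Pi\le K_\eta\Theta\quad\text{if }r\ge\xi+\eta .
\end{equation}
By \eqref{Th}, $\int|r-\xi|Z\le K\Theta^{1/2}$. Hence, uniformly in $r$,
\[
\frac1n\int_0^rY\cosh r'\,dr'=\Pi\cosh\xi+O(\Theta^{1/2}+n^{-1}),
\]
and the same holds with $\sinh$ in place of $\cosh$. By \eqref{V} and \eqref{xi},
\begin{equation}\label{vf}
v=h^2-\tfrac43\Pi+\Pi^2+O(\Theta^{1/2}+n^{-1})=\xi'+f'(\Pi)+O(\Theta^{1/2}+n^{-1}),
\end{equation}
where $f(\Pi)=\frac13\Pi(1-\Pi)^2\ge0$. (This sign is Oleinik's condition for the jump from $0$ to $1$.) Since $f'(\Pi)Z=f(\Pi)_r$ and $|\zeta'(x)|\le K|x|$, we get
\begin{align*}
\Theta'&=-\int\zeta'(r-\xi)(v-\xi')Z-\nu\int\zeta''(r-\xi)Z\\
&\le\int\zeta''(r-\xi)f(\Pi)+K(\Theta+n^{-2}).
\end{align*}
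The last integrand is nonpositive for $|r-\xi|\le d/2$. Elsewhere it is at most $K\Theta$, by \eqref{tail}. Gronwall's inequality gives $\Theta\le Kn^{-2}$. The bounds on $v$ now follow from \eqref{tail} and \eqref{vf}. The bound on $Y$ follows from \eqref{Th} and $\|Y-nZ\|_1\le K$.
\end{proof}

\begin{lemma}\label{transport}
Let $Y$ solve \eqref{Y} with either initial datum. Let $X\in C^1[0,\tau]$ with $X(0)=0$, and let $\chi\in C^\infty(\mathbb R;[0,1])$ have bounded derivative. Put $U(s)=(0,\Lambda)\cap(X(s)+\supp\chi)$, and suppose that for all $s$
\[
|\varsigma v-X'(s)|\le K/n\quad\text{on }U(s),\qquad\int_{U(s)}|Y|\,dr\le K .
\]
For $\bar g\in C_c^\infty(\mathbb R)$, set $\psi=\chi^2(r-X(s))$ and $\bar Y=\bar g(r-X(s))$, and suppose that $\psi\bar Y=0$ at $r=0$ and $r=\Lambda$. Then, for large $n$,
\[
\|\psi(Y-\bar Y)(\tau)\|\le K\|\psi(Y-\bar Y)(0)\|+K_{\bar g}/n,
\]
where only $K_{\bar g}$ depends on $\bar g$.
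\end{lemma}

\begin{proof}
Put $e=Y-\bar Y$, $q=\varsigma v-X'$ and $\theta=\psi e\in H_0^1$. Then
\[
e_s+X'e_r-\nu e_{rr}=-(qe)_r+f,\qquad f=-(q\bar Y)_r+\nu\bar Y_{rr}+\frac{\varsigma k}nw_r .
\]
By \eqref{vw}, $|f|\le K_{\bar g}(1+|e|)/n$ on $U(s)$. Multiply by $\psi^2e$ and use $\psi_s+X'\psi_r=0$. We obtain
\[
\frac12\frac d{ds}\|\theta\|^2+\nu\|\theta_r\|^2=\nu\|\psi_re\|^2+\int q\theta(\theta_r+\psi_re)+\int\psi f\theta .
\]
Since $q^2\le K\nu$ on $U(s)$, for large $n$ the right side is at most
\[
\frac\nu2\|\theta_r\|^2+2\nu\|\psi_re\|^2+K\|\theta\|^2+K_{\bar g}n^{-2}.
\]
Moreover $\psi_r^2\le K\psi$, so
\[
\|\psi_re\|^2\le K\|\theta\|_{L^\infty}\int_{U(s)}|e|\le K_{\bar g}\|\theta_r\|\le\tfrac14\|\theta_r\|^2+K_{\bar g}.
\]
Thus $\frac d{ds}\|\theta\|^2\le K\|\theta\|^2+K_{\bar g}n^{-2}$, and Gronwall's inequality applies.
\end{proof}

We can now describe the states that are reachable in vanishing time.

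\begin{theorem}\label{main}
For $y_0,y_1\in L^2(\Omega)$ the following statements are equivalent.
\begin{enumerate}
\item[(i)] There are a finite set $\mathcal S\subset\Omega$, times $T_n\to0$ and controls such that the solutions of \eqref{sys} satisfy $y_n(T_n)\to y_1$ in $\mathcal D'(\Omega\setminus\mathcal S)$.
\item[(ii)] There is $\sigma\in[0,\infty]$ such that $y_1(x)=y_0(x+\sigma)$ for a.e. $x\in(L-R(\sigma),L)$.
\end{enumerate}
If {\rm(ii)} holds, the controls can be chosen so that $y_n(T_n)\to y_1$ in $L^2$ outside every neighborhood of the point $L-R(\sigma)$. If the identity in {\rm(ii)} holds on all of $(b,L)$, they can be chosen so that $y_n(T_n)\to y_1$ in $L^2(\Omega)$. In particular, when $L-b\le\frac12\log3$, condition {\rm(ii)} characterizes the limits in $L^2(\Omega)$.
\end{theorem}

\begin{proof}
Assume (i). If $b=L$, then (ii) is empty. Otherwise, pass to a subsequence along which $\sigma_n$ converges in $[0,\infty]$, and apply Theorem \ref{nec} to get (ii).

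Assume (ii). We speak of \emph{case A} if the identity holds on all of $(b,L)$, and of \emph{case B} otherwise. In case B we have $\ell>d$.

\emph{Step 1. Reduction.} Let $\tilde y_0\in H_0^1$ be the uncontrolled solution at a small time $t_0$, and let $\tilde\sigma\in(0,\infty)$ be close to $\sigma$ in $[0,\infty]$. Define $\tilde y_1=\tilde y_0(\cdot+\tilde\sigma)$ on $(b,L)$ in case A and on $(L-R(\tilde\sigma),L)$ in case B, and $\tilde y_1=y_1$ elsewhere. As $(t_0,\tilde\sigma)\to(0,\sigma)$, we have $\tilde y_1\to y_1$ in $L^2$ and $R(\tilde\sigma)\to R(\sigma)$. So we may assume that $y_0\in H_0^1$ and $0<\sigma<\infty$.

Fix $\eta>0$ and $\Lambda=3L+\sigma$. Put $\tau=\sigma$ in case A. In case B, define $\tau$ by $\Sigma(\tau)=\sigma$.

\emph{Step 2. The left endpoint.} Here $r=x$ and $\varsigma=-1$. Choose $z\in C_c^\infty(0,L)$ with $\|z-y_1\|<\eta$. Take $\bar g=z(\cdot-2L)$, $Y(0)=y_0+\bar g$ and the constant $h=(2L/\tau)^{1/2}$. Let $X(s)=-h^2s$, and let $\chi$ vanish on $(-\infty,L]$ and equal $1$ on $[2L,\infty)$. Then $\bar Y$ vanishes at $r=0$ and $r=\Lambda$, and $\psi(Y-\bar Y)(0)=0$. By \eqref{nopeak} and Lemma \ref{transport}, $Y(\tau)\to z$ in $L^2(0,L)$.

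\emph{Step 3. The right endpoint in case A.} From now on $\varsigma=1$, and $y_0,y_1$ are written in the variable $r=L-x$. Take $Y(0)=y_0$ and $h=1$. By \eqref{nopeak}, Lemma \ref{transport} applies with $X(s)=s$, $\chi=1$ and any $\bar g\in C_c^\infty(0,L)$. Let $n\to\infty$, and then let $\bar g\to y_0$ in $L^2$. We get $Y(\tau)\to y_0(\cdot-\sigma)=y_1$ in $L^2(0,\ell)$.

\emph{Step 4. The right endpoint in case B.} Write $R=R(\sigma)=\xi(\tau)$. Choose $g\in H_0^1(0,2L)$ such that
\[
g=y_0\ \text{ on }(0,\ell),\qquad\|g(\cdot+\ell-R)-y_1\|_{L^2(R,\ell)}<\eta .
\]
This is possible because the second condition involves $g$ only on $(\ell,2\ell-R)$. Take $Y(0)=g+n\mu_n$, and take $h$ from \eqref{xi}. We apply Lemma \ref{transport} twice, with $\bar g\in C_c^\infty(0,2L)$.

First let $X=\Sigma$, and let $\chi$ equal $1$ on $(-\infty,R-\sigma-2\eta]$ and vanish on $[R-\sigma-\eta,\infty)$. Then $U(s)\subset\{r\le\xi(s)-\eta\}$. Also $\bar Y=0$ at $r=0$, and $\psi=0$ at $r=\Lambda$.

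Next let $X=\xi-\ell$, and let $\chi$ vanish on $(-\infty,\ell+\eta]$ and equal $1$ on $[\ell+2\eta,\infty)$. Then $U(s)\subset\{r\ge\xi(s)+\eta\}$. Also $\psi=0$ at $r=0$, and $\bar Y=0$ at $r=\Lambda$.

In both cases Lemma \ref{peak} gives the remaining hypotheses, and $\chi\mu_n=0$ for large $n$. Letting $n\to\infty$ and then $\bar g\to g$ in $L^2$, we obtain
\begin{align*}
Y(\tau)&\to y_0(\cdot-\sigma)=y_1&&\text{in }L^2(0,R-2\eta),\\
Y(\tau)&\to g(\cdot+\ell-R)&&\text{in }L^2(R+2\eta,\Lambda).
\end{align*}

\emph{Step 5. Conclusion.} The left and right solutions are strong on the same interval $0<t<\tau/n^2$. Their initial data agree with $y_0$ on $(0,a)$ and $(b,L)$, respectively. Apply Lemma \ref{glue} with a final state equal to $y_1$ on $(a,b)$. For large $n$ we reach, in a time less than $2\eta$, a state within $4\eta$ of $y_1$. The distance is measured in $L^2(\Omega)$ in case A, and in $L^2(\{x\in\Omega:|x-L+R|>2\eta\})$ in case B. Letting $\eta\to0$ completes the proof.
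\end{proof}

\section{Controllability and the optimal control problem}

Recall that $x_*=\max\{b,L-\frac12\log3\}$.

\begin{theorem}\label{zone}
Let $y_0\in L^2(\Omega)$.
\begin{enumerate}
\item[(a)] If $0<x_1<x_*$ or $x_1=b$, then for every $T>0$ the restrictions to $(0,x_1)$ of the states reachable at time $T$ are dense in $L^2(0,x_1)$.
\item[(b)] If $b<L$ and $\varphi\in C_c^\infty(x_*,L)$, there is $K$, depending only on $\varphi,\epsilon,k,\ell$ and $\|y_0\|_1$, such that
\[
\Big|\int_\Omega y(T)\varphi\,dx\Big|\le K\qquad\text{for all }T>0\text{ and all controls.}
\]
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Let $y_1\in L^2(0,x_1)$, extended by zero, and let $\eta>0$. By Theorem \ref{main} with $\sigma=\infty$, some control of duration $T_1<T/2$ takes the state $0$ to within $\eta$ of $y_1$ in $L^2(0,x_1)$. By Lemma \ref{wp}, it does the same for all initial states in a ball $\mathcal B$ of $L^2$ centered at $0$. By the same lemma, uncontrolled solutions starting in a smaller ball $\mathcal B'$ stay in $\mathcal B$ for a time $T$. By Theorem \ref{main} with target $0$ and $\sigma=\infty$, we can steer $y_0$ into $\mathcal B'$ in a time less than $T/2$. We do this, use no control until time $T-T_1$, and then apply the first control.

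(b) In the variable $r$, the support of $\varphi$ lies in $(0,\bar\rho)$ for some $\bar\rho<R(\infty)$. Since $\int y\varphi=-\int m\varphi_r$, the claim follows from \eqref{b1} with $\bar\sigma=\infty$.
\end{proof}

\begin{corollary}\label{cost}
Let $y_0\in L^2(\Omega)$, and let $J_\delta$ be given by \eqref{J}. If $x_1<x_*$, then $\inf J_\delta\to0$ as $\delta\to0$, for every $T>0$ and every target $z_d$. If $x_1>x_*$, there is $z_d\in C_c^\infty(x_0,x_1)$ such that $\inf J_\delta\ge1$ for all $T>0$ and all $\delta>0$.
\end{corollary}

\begin{proof}
The first claim follows from Theorem \ref{zone}(a). For the second, take $\varphi\in C_c^\infty(\max\{x_0,x_*\},x_1)$ with $\|\varphi\|=1$, and put $z_d=(K+2)\varphi$ with $K$ from Theorem \ref{zone}(b). Then $\|y(T)-z_d\|_{L^2(x_0,x_1)}\ge2$.
\end{proof}

For the last theorem we need the Carleman inequality of Fursikov and Imanuvilov \cite[Chapter I]{FI}. Let $0<a'<a''<L$ and $t_2<T$. Let $\eta^0\in C^\infty[0,L]$ be positive in $\Omega$, zero on $\partial\Omega$, and without critical points outside $(a',a'')$. Put $\theta(t)=((t-t_2)(T-t))^{-1}$ and $\Psi=\theta\,(e^{2\lambda\max\eta^0}-e^{\lambda\eta^0})$. For a suitable $\lambda>0$ there is $K$ such that, for all large $s$ and all $\varphi\in L^2(t_2,T;H^2\cap H_0^1)\cap H^1(t_2,T;L^2)$,
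\begin{multline}\label{carl}
\int_{t_2}^T\!\!\int_\Omega e^{-2s\Psi}\big(s\theta\varphi_x^2+s^3\theta^3\varphi^2\big)\\
\le K\int_{t_2}^T\!\!\int_\Omega e^{-2s\Psi}|\varphi_t+\epsilon\varphi_{xx}|^2+K\int_{t_2}^T\!\!\int_{a'}^{a''}e^{-2s\Psi}s^3\theta^3\varphi^2 .
\end{multline}

\begin{theorem}\label{exact}
For system \eqref{sys} the following statements are equivalent.
\begin{enumerate}
\item[(i)] $b=L$.
\item[(ii)] For some $y_0\in L^2(\Omega)$, the set of states reachable at positive times is dense in $L^2(\Omega)$.
\item[(iii)] For every $T>0$, every $y_0\in L^2(\Omega)$ and every uncontrolled solution $\bar y\in W(0,T)$, there is a control such that $y(T)=\bar y(T)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Theorem \ref{zone} shows that (i) and (ii) are equivalent. Assume (iii), and take $y_0=0$, $\bar y(0)=1$ and $T\to0$. By Theorem \ref{main}, the constant $1$ vanishes on $(x_*,L)$, so $b=L$.

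Now let $b=L$. After shrinking the control region we may assume $a>0$. Put $t_1=T/3$, $t_2=2T/3$, $\bar A=\bar u_x(\cdot,0)\in H^1(t_1,T)$ and $\mathcal Kz=-\int_0^x\sinh(x-x')z(x')\,dx'$.

\emph{Step 1.} By Theorem \ref{zone}(a), we can make $\|y(t_1)-\bar y(t_1)\|$ as small as we like, and $y(t_1)\in H_0^1$. Fix a smooth $\vartheta$ with $\vartheta(t_1)=1$ and $\vartheta=0$ on $[t_2,T]$, and set
\[
A=\bar A+\big(u_x(t_1,0)-\bar A(t_1)\big)\vartheta .
\]
Let $\tilde y$ solve the endpoint problem on $(t_1,t_2)$ with $\varsigma=-1$, $\Lambda=L$, this function $A$ and the datum $y(t_1)$. The function $\bar y$ solves the same problem with $\bar A$ and $\bar y(t_1)$. By Lemma \ref{wp}, $z_0=\tilde y(t_2)-\bar y(t_2)$ belongs to $H_0^1$ and is as small as we like in $L^2$.

\emph{Step 2.} On $(t_2,T)$ we look for $\tilde y=\bar y+z$ and $\tilde u=\bar u+\mathcal Kz$ with $z(T)=0$. The fluxes $(u^2-u_x^2)y+ku$ of $\tilde y$ and $\bar y$ differ by $\mathcal M_zz$, where, with $\hat u=\bar u+\mathcal K\hat z$,
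\[
\mathcal M_{\hat z}z=(\hat u^2-\hat u_x^2)z+\big(k+\bar y(\hat u+\bar u)\big)\mathcal Kz-\bar y(\hat u_x+\bar u_x)(\mathcal Kz)_x .
\]
Since $\bar y$ is bounded on $[t_2,T]\times\Omega$, the three coefficients are uniformly bounded for $\hat z$ in the closed unit ball $\mathcal Z$ of $W(t_2,T)$. Fix $a<a'<a''<L$ and a smooth $\chi$ equal to $1$ on $[0,a]$ and to $0$ on $[a',L]$. Consider the linear Dirichlet problem
\begin{equation}\label{lin}
z_t-\epsilon z_{xx}+(\chi\mathcal M_{\hat z}z)_x=f1_{(a',a'')},\qquad z(t_2)=z_0 .
\end{equation}
Because $\mathcal K$ integrates over $(0,x)$, solutions of the adjoint equation satisfy
\[
|\varphi_t+\epsilon\varphi_{xx}|\le K|\varphi_x|+K1_{\{x<a'\}}\int_x^{a'}|\varphi_x(t,x')|\,dx' .
\]
The weight $e^{-2s\Psi}$ is increasing in $x$ on $(0,a')$. So the first term on the right of \eqref{carl} is at most $K\iint e^{-2s\Psi}\varphi_x^2$, with $K$ independent of $s$, and it is absorbed for large $s$. Together with the energy estimate, this gives
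\[
\|\varphi(t_2)\|^2\le K_2^2\int_{t_2}^T\!\!\int_{a'}^{a''}\varphi^2,
\]
uniformly in $\hat z\in\mathcal Z$. By duality, \eqref{lin} has a solution with $z(T)=0$ and $\|f\|_{L^2}\le K_2\|z_0\|$.

Let $\Gamma(\hat z)$ be the set of all such solutions. It is nonempty and convex, and it lies in $\mathcal Z$ if $\|z_0\|$ is small. The set $\mathcal Z$ is convex and compact in $L^2((t_2,T)\times\Omega)$. The graph of $\Gamma$ is closed in this topology, since the coefficients are uniformly bounded and depend continuously in $L^2$ on $\hat z$. Kakutani's theorem gives $z\in\Gamma(z)$. As in Lemma \ref{wp}, $z$ is strong.

\emph{Step 3.} We now have a strong $\tilde y$ on $(t_1,T)$, with $\tilde u=A\sinh x+\mathcal K\tilde y$, that joins $y(t_1)$ to $\bar y(T)$. It solves the uncontrolled equation on $(0,a)$. It satisfies all the boundary conditions except possibly $\tilde u(t,L)=0$, and this one holds at $t=t_1$ and $t=T$ by the choice of $A$. Take a smooth $\zeta$ that vanishes on $[0,a]$ and equals $\cosh(L-x)$ near $L$. Put
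\[
u=\tilde u-\tilde u(t,L)\zeta(x),\qquad y=u-u_{xx}.
\]
Then $u=y=0$ on $\partial\Omega$, and $y$ joins the same two states. It solves the equation in \eqref{sys} with a square integrable right side that vanishes on $(0,a)$. This proves (iii).
\end{proof}

\end{document}
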